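# When Is Model Selection in Contextual Bandits Eventually Free?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study model selection for stochastic contextual bandits on one fixed instance as the horizon grows. Known impossibility results change the instance with the horizon, while known guarantees for a fixed instance pay only an additive constant. This suggests that the price of model selection is transient. We show that it need not be, and we determine when it is. For every countable hierarchy of classes, described by its inclusions and its polynomial estimation rates, we give a necessary and sufficient condition for a list of regret exponents to be attainable. One reduction to offline regression attains every such list. The condition yields a trichotomy: the eventual price is polylogarithmic, or subpolynomial with no fixed subpolynomial bound, or polynomial. For example, asking for $\sqrt T$ regret on every finite-dimensional linear model raises the regret on a weighted $\ell_1$ ball from $T^{3/4}$ to $T^{5/6}$, even with instance-dependent constants. Without realizability, the best eventual ratio to the bias-variance benchmark has exponent exactly $1/6$.

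## 1 Introduction

A contextual bandit algorithm repeatedly sees a context, picks an arm, and observes that arm's reward. Model-based algorithms fit the mean reward within a model class and explore at a rate set by the complexity of that class. Given several classes, we would like the regret of the simplest one that contains the truth.

Two kinds of results describe this problem. Marinov and Zimmert (2021) show that the goal is unattainable in the worst case, using instances that depend on the horizon $T$. Krishnamurthy and Athey (2021) show that it is attainable on each fixed instance once $T$ is large. Their algorithm, Mod-IGW, eventually refutes the misspecified classes, and its earlier mistakes cost an additive constant. They extend this guarantee to an infinite sequence of classes of growing dimension. Together, these results suggest that model selection is free for a learner who can wait.

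Many collections of classes cannot be listed in order of complexity, however. An analyst may consider linear models of every dimension together with a nonparametric class that contains them all. Or the classes may have both an unknown rate and an unknown radius. We therefore ask:

*For which collections of classes does a long horizon remove the price of model selection, and what price remains for the others?*

The answer depends on whether the overly optimistic classes can be ruled out by finitely many tests. If infinitely many fast classes approach the true model, each is refuted in finite time, but another takes its place. The learner can then under-explore again and again on the same instance.

We turn this observation into an exact description of the attainable regret exponents (Theorem 1) and a trichotomy (Theorem 2). We then identify the only possible obstruction for an individual family of classes (Theorem 3), bound how often the price must be paid (Theorem 4), and treat instances on which no class is realizable (Theorem 5).

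### 1.1 Related Work

**Horizon-dependent lower bounds.** Marinov and Zimmert (2021) answered the open problem of Foster et al. (2020) in the negative. Related impossibility results hold for linear bandits (Zhu and Nowak, 2022), smooth contextual bandits (Gur et al., 2022), and continuum-armed bandits (Locatelli and Carpentier, 2018; Hadiji, 2019). These minimax statements leave open that every instance eventually enjoys its optimal rate. Each level of our hard instance is a variant of the Marinov–Zimmert construction, which sets a safe arm against many random policies. We know of no earlier polynomial price for model selection in contextual bandits that is paid on a single instance.

**Instance-dependent upper bounds.** The closest work is Krishnamurthy and Athey (2021), from which we take the oracle framework and the hold-out misspecification test. Ghosh et al. (2021) obtain an additive price under a separation condition. Krishnamurthy et al. (2024) obtain costless selection when added complexity has diminishing returns. Our upper bounds need neither condition. They use arm elimination (Even-Dar et al., 2006) with equal exploration cost in every stage, in the spirit of Hadiji (2019).

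**Fixed-distribution asymptotics.** Individual and minimax rates are compared in supervised learning by Antos and Lugosi (1998) and Bousquet et al. (2021). Topological criteria for consistent inference go back to Le Cam and Schwartz (1960) and Dembo and Peres (1994). Cover (1973) and Koplowitz et al. (1995) show that a decision can be possible almost everywhere and yet fail generically. Theorem 3 and our category argument follow this tradition. A recent preprint (arXiv:2612.15875) uses Baire category to rule out simultaneous asymptotic optimality in a class of non-contextual bandits.

## 2 Preliminaries

There are $K$ arms. An instance is a distribution over contexts $x$ and reward vectors in $[0,1]^K$, sampled independently in each round. A model is a map from context-arm pairs to $[0,1]$, and $f^*$ denotes the true mean reward. The regret is

$$R_T=\sum_{t\le T}\Big(\max_a f^*(x_t,a)-f^*(x_t,a_t)\Big).$$

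Asymptotic notation refers to a fixed instance as $T\to\infty$, and $\tilde O$ hides powers of $\ln T$.

A kernel $p$ assigns a distribution over arms to each context, and $u$ is the uniform kernel. Write $\|h\|_p^2=\mathbb E_x\mathbb E_{a\sim p(\cdot|x)}h(x,a)^2$. The misspecification of a class $\mathcal F_i$ is measured by

$$b_i(p)=\inf_{f\in\mathcal F_i}\|f-f^*\|_p^2,\qquad B_i=\sup_p b_i(p)\le K\,b_i(u).$$

Class $i$ is *realizable* if $B_i=0$.

### 2.1 Estimation Oracles

A *hierarchy* is a finite or countable partially ordered set $(\mathcal I,\preceq)$ with exponents $\nu_i\ge0$ such that $\nu_i\le\nu_j$ whenever $i\preceq j$. We number its elements $1,2,\dots$ in any order. A *family* for the hierarchy is a collection of classes satisfying the following assumption.

**Assumption 1 (Estimation Oracles).** We have $\mathcal F_i\subseteq\mathcal F_j$ whenever $i\preceq j$. There are constants $C_0,\kappa\ge1$ and $d_i\ge1$ with the following property. For every instance, kernel $p$, sample size $n$ and $\zeta\in(0,1)$, an oracle for class $i$ maps $n$ independent samples collected with $p$ to a model $\hat g_i\in\mathcal F_i$ such that, with probability at least $1-\zeta$,

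$$\|\hat g_i-f^*\|_p^2\le C_0\,b_i(p)+d_i\ln^\kappa(en/\zeta)\,n^{-2/(2+\nu_i)}.\tag{1}$$

Classes of finite VC subgraph dimension have $\nu_i=0$, with $d_i$ proportional to the dimension. Classes with sup-norm metric entropy $O(\varepsilon^{-\nu})$ have $\nu_i=\nu$. A learner who knows that class $i$ is realizable can attain regret $\tilde O(T^{\alpha_i})$ (Simchi-Levi and Xu, 2022), where

$$\alpha_i=\alpha(\nu_i),\qquad \alpha(\nu)=\frac{1+\nu}{2+\nu}.$$

Exponents $\rho_i\in[0,1]$ are *attainable* for a hierarchy if every family for it admits an algorithm with $\mathbb ER_T\le T^{\rho_i+o(1)}$ for every instance and every class $i$ realizable on that instance.

### 2.2 Upper Sets

A set $U\subseteq\mathcal I$ is an *upper set* if $i\in U$ and $i\preceq j$ imply $j\in U$. The realizable classes of an instance form an upper set. For $A\subseteq\mathcal I$, write ${\downarrow}A=\{i:i\preceq l\text{ for some }l\in A\}$. For a nonempty upper set $U$, define

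$$\rho(U)=\inf_{i\in U}\rho_i,\qquad \rho^-(U)=\sup_{A\subseteq\mathcal I\setminus U,\ A\text{ finite}}\ \ \inf_{i\notin{\downarrow}A}\rho_i.$$

Define $\nu(U)$ and $\nu^-(U)$ in the same way.

Here $\rho(U)$ is the exponent promised to an instance whose realizable set is $U$. Refuting the classes in $A$ also refutes those in ${\downarrow}A$. So $\rho^-(U)$ is the most demanding promise that survives every finite set of refutations. We always have $\rho^-(U)\le\rho(U)$.

## 3 Algorithm

Our algorithm, Mod-Elim, runs in epochs. Epoch $m\ge1$ consists of rounds $2^m,\dots,2^{m+1}-1$, and round 1 is played arbitrarily.

In epoch $m$, the subroutine $\mathrm{Fit}(p,n)$ plays $p$ for $2n$ rounds. It fits $\hat g_i$ for each $i\le2^m$ on the first $n$ samples and computes its average square loss $\hat L_i$ on the other $n$. It returns the model $\hat f$ with the smallest such loss.

**Algorithm 1: Mod-Elim (Model Selection with Elimination)**

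**Input:** targets $\rho_i\in[1/2,1]$ and list sizes $1\le k_m\le 2^m$ with $k_m\to\infty$. By default, $k_m=2^m$.

In each epoch $m$, run the following steps until the epoch ends.

1. Call $\mathrm{Fit}(u,n_m)$ with $n_m=\lceil2^{m/2}\rceil$.
2. Set $\mathcal I_m=\{i\le k_m:\ \hat L_i\le\min_{j\le k_m}\hat L_j+n_m^{-1/(4+\nu_i)}\}$.
3. Set $\theta_m=\min_{i\in\mathcal I_m}\rho_i$ and $\Lambda_m=2^{m\theta_m}$. Let $\mathcal A_0(x)$ contain all arms.
4. For stages $s=0,1,\dots$, let $p_s(\cdot|x)$ be uniform on $\mathcal A_s(x)$, call $\hat f_s=\mathrm{Fit}(p_s,\lceil2^s\Lambda_m\rceil)$, and set
$$\mathcal A_{s+1}(x)=\Big\{a\in\mathcal A_s(x):\hat f_s(x,a)\ge\max_{a'\in\mathcal A_s(x)}\hat f_s(x,a')-2^{-s}\Big\}.$$

The algorithm uses neither the partial order nor the constants $d_i$.

### 3.1 Understanding Mod-Elim

The number $\Lambda_m$ is an exploration budget. Stage $s$ plays arms with estimated gap of order $2^{-s}$ for about $2^s\Lambda_m$ rounds, so every stage spends about the same amount.

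Let $\mathrm{Reg}_m$ be the sum, over the rounds of epoch $m$, of the expected one-round regret of the kernel in use. Appendix A defines an event $\mathcal W_m$, of probability at least $1-3(m+1)4^{-m}$, on which all fits in the epoch are accurate.

**Lemma 1.** There is a constant $C$, depending only on $K,C_0,\kappa$, such that for $m\ge3$, on $\mathcal W_m$, and for all $i\le2^m$,

$$\mathrm{Reg}_m\le Cm^{\kappa+1}\Big(\Lambda_m+d_i\,2^m\Lambda_m^{-1/(1+\nu_i)}+2^m\sqrt{B_i}\Big).$$

A budget of $T^\theta$ therefore gives the exponent $\max\{\theta,\ 1-\theta/(1+\nu_i)\}$ on a realizable class. This is smallest at $\theta=\alpha_i$. For $\theta=1/2$ and $\nu_i=2$ it equals $5/6$, whereas the under-exploration bound in Theorem 3 of Krishnamurthy and Athey (2021) is linear in $T$.

### 3.2 Misspecification Test

Step 2 eventually keeps each realizable class. It also eventually discards each misspecified class, together with everything below it.

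**Lemma 2.** Fix an instance, a realizable class $j$, and a finite set $A$ of misspecified classes. For all large $m$, on $\mathcal W_m$, we have $j\in\mathcal I_m$, $\ \mathcal I_m\cap{\downarrow}A=\emptyset$, and

$$B_i\le K\big(n_m^{-1/(4+\nu_i)}+n_m^{-1/(4+\nu_j)}\big)\quad\text{for all }i\in\mathcal I_m.\tag{2}$$

## 4 Main Result

**Theorem 1.** Exponents $(\rho_i)$ are attainable for a hierarchy if and only if every nonempty upper set $U$ satisfies

$$\rho(U)\ \ge\ 1-\frac{\rho^-(U)}{1+\nu(U)}.\tag{3}$$

If (3) holds, Mod-Elim attains these exponents. If it fails, there is a two-armed family on which no algorithm attains them, even with probability $3/4$ in place of expectation, and even if it knows the classes and the context distribution.

To see when every class can have its own rate $\alpha_i$, consider two conditions on the hierarchy.

- **(C)** $\nu^-(U)=\nu(U)$ for every nonempty upper set $U$.
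- **(F)** For every $j$, the set $\{i:\nu_i<\nu_j\}$ equals ${\downarrow}A$ for some finite set $A$.

**Theorem 2 (Trichotomy).** Each bound below is required for every instance and every realizable class $i$.

1. If (C) and (F) hold, Mod-Elim with $\rho_i=\alpha_i$ has $\mathbb ER_T=\tilde O(T^{\alpha_i})$.
2. If (C) holds and (F) fails, it has $\mathbb ER_T\le T^{\alpha_i+o(1)}$. On some family, however, no algorithm has $\mathbb ER_T=O(s(T)T^{\alpha_i})$, for any fixed function $s(T)=T^{o(1)}$.
3. If (C) fails, there are $\delta>0$ and a family on which no algorithm has $\mathbb ER_T=O(T^{\alpha_i+\delta})$.

Finite lists and sequences with $\nu_1\le\nu_2\le\cdots$ fall in the first case, whether or not they are nested. This recovers the dependence on $T$ in the large-horizon guarantee of Krishnamurthy and Athey (2021).

Adding one class to such a sequence can move it to the third case. Let $\phi_1,\phi_2,\dots$ be features with values in $[-1,1]$. Let $\mathcal F_\infty$ consist of the models $\frac12+\sum_kw_k\phi_k$ with $\sum_k|w_k|\sqrt{\ln(k+1)}\le r$, and let $\mathcal F_d$ be its subclass using the first $d$ features. Then $\nu_d=0$. The class $\mathcal F_\infty$ has Rademacher complexity $O(r/\sqrt n)$, so least squares satisfies (1) with $\nu_\infty=2$.

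**Corollary 1.** For any finite list of the classes $\mathcal F_d$, regret $\tilde O(\sqrt T)$ on those classes is compatible with $\tilde O(T^{3/4})$ on $\mathcal F_\infty$. Regret $T^{1/2+o(1)}$ on all the classes $\mathcal F_d$ is compatible with $T^{5/6+o(1)}$ on $\mathcal F_\infty$. For some features and radius, it is compatible with no smaller exponent.

Next, let the classes be indexed by a rational exponent $\nu\ge0$ and an integer radius $r\ge1$, ordered coordinatewise.

**Corollary 2.** If only the radius varies, the hierarchy is in case 1. If only the exponent varies, it is in case 2. If both vary, targets $\rho_\nu$ are attainable if and only if

$$\rho_\nu\ge1-\frac{\theta}{1+\nu}\ \text{ for all }\nu,\qquad\text{where }\theta=\inf_\nu\rho_\nu.$$

In that case, at most one exponent $\nu$ can have $\rho_\nu=\alpha(\nu)$.

When both vary, the fixed budget $T^\theta$ already attains these targets. So misspecification tests and a long horizon do not improve a single exponent. The curve is the one that Hadiji (2019) found for minimax adaptation in continuum-armed bandits.

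**A single family:** Theorems 1 and 2 concern the worst family for a hierarchy. Now fix one family and a context distribution whose $L^2$ space is separable. Let $\bar{\mathcal F}_i$ be the closure of $\mathcal F_i$ in $\|\cdot\|_u$. On $Z=\bigcup_i\bar{\mathcal F}_i$, define $\nu(f)=\inf\{\nu_i:f\in\bar{\mathcal F}_i\}$. Call a nonempty closed subset $P$ of some $\bar{\mathcal F}_i$ *interleaved* if, for some $c<c'$, both $\{f\in P:\nu(f)\le c\}$ and $\{f\in P:\nu(f)\ge c'\}$ are dense in $P$.

**Theorem 3.** Allow the algorithm to know the classes and the context distribution.

1. If there is no interleaved set, some algorithm has $\mathbb ER_T\le T^{\alpha(\nu(f^*))+o(1)}$ for every $f^*\in Z$.
2. For every family and every Borel prior on $Z$, some algorithm has this bound for almost every $f^*$.

In contrast, on our hard families an algorithm that keeps its promises to the fast classes fails on a topologically generic instance (Lemma 4).

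**How often the price is paid:** The lower bounds above hold at infinitely many horizons. These horizons can be confined to arbitrarily rare windows. They cannot be so rare if the regret on parametric classes must be polynomial in their dimension.

**Theorem 4.**

1. Let $h\ge1$ be nondecreasing and unbounded. For every family, the $k_m$ can be chosen so that Mod-Elim with $\rho_i=\alpha_i$ has the following property. For every instance and realizable class $j$, we have $\mathbb ER_T=\tilde O(T^{\alpha_j})$ along the horizons $T$ that lie in none of the windows
$$\big[\,1/B_i,\ (2K/B_i)^{16+4\nu_j}\big],\qquad i\le h(T),\ B_i>0.$$
2. For every $\nu>0$ there is a family $\mathcal G_1\subset\mathcal G_2\subset\cdots\subset\mathcal G_\infty$, with $\nu_i=0$ for finite $i$ and $\nu_\infty=\nu$, with the following property. Suppose that, for some $q$, an algorithm has $\mathbb ER_T\le(d_i\ln T)^q\sqrt T$ on $\mathcal G_i$ for all finite $i$ and all $T\ge3$. Then for every $\eta>0$ there are an integer $Q$ and an instance in $\mathcal G_\infty$ with $\mathbb ER_T\ge T^{1-1/(2+2\nu)-\eta}$ at every large horizon of the form $T=2^{Q^k}$.

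**No realizable class:** An infinite sequence of classes may approximate $f^*$ without containing it. Consider $\mathcal F_1\subseteq\mathcal F_2\subseteq\cdots$ with $\nu_i=0$ and $d_i\ge i$. The natural benchmark is the best bias-variance guarantee offered by a single class (Krishnamurthy, Hadad and Athey, 2021):

$$\Phi_T=\inf_i\big(\sqrt{d_iT}+T\sqrt{B_i}\big).$$

**Theorem 5.** Fix $\theta\in[1/2,1)$.

1. Mod-Elim with all $\rho_i=\theta$ has $\mathbb ER_T=\tilde O(T^\theta+T^{(1-\theta)/2}\Phi_T)$ on every instance. If some class is realizable, it has $\mathbb ER_T=\tilde O(T^\theta)$.
2. For every $\eta\in(0,1-\theta)$ there are finite classes with $d_i\asymp\ln|\mathcal F_i|$ and an integer $Q$ with the following property. Every algorithm has an instance with $B_i\to0$ on which, at every large $T=2^{Q^k}$, either
$$\mathbb ER_T\ge T^{\theta-1/2-\eta}\,\Phi_T,\qquad\text{or}\qquad\mathbb ER_T\ge T^{1-\eta}\ \text{ and }\ \Phi_T=O(T^{(1+\theta)/2}).$$
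If the algorithm has $\Pr(R_T\le T^\theta)\ge3/4$ for large $T$ on every realizable instance, the second alternative holds infinitely often.

Taking $\theta=2/3$ shows that the optimal eventual ratio to $\Phi_T$ has exponent exactly $1/6$. Taking $\theta$ slightly above $1/2$ covers any algorithm that, like Mod-IGW, guarantees $\tilde O(\sqrt T)$ regret on each class with high probability. On one fixed instance, such an algorithm has nearly linear regret at infinitely many horizons where a single class would have guaranteed about $T^{3/4}$.

## 5 Conclusion

A long horizon preserves every class's regret exponent exactly when finitely many refutations can exclude all classes that are faster than the truth by a fixed margin. Otherwise a polynomial price recurs forever, and (3) gives its exact value.

**Limitations:** We treat polynomial estimation rates and do not optimize the dependence on $K$, $d_i$, or logarithms. The condition in Theorem 3 is sufficient for an individual family, and we do not claim that it is necessary. The algorithms in that theorem are not oracle reductions.

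## A Additional Preliminaries

We use a standard consequence of Bernstein's inequality (see Appendix D.2 of Krishnamurthy and Athey, 2021). Let $\hat g$ minimize the square loss over a finite set $\mathcal G$ of models, on $n$ independent samples collected with $p$. Then, with probability at least $1-\zeta$ and with a universal constant,

$$\|\hat g-f^*\|_p^2\le2\min_{g\in\mathcal G}\|g-f^*\|_p^2+O\big(\ln(|\mathcal G|/\zeta)/n\big).\tag{4}$$

Let $\mathcal W_m$ be the event that every completed call $\mathrm{Fit}(p,n)$ in epoch $m$ has three properties:

- Inequality (1) holds with $\zeta=8^{-m}$ for all $i\le2^m$.
- Each $\hat L_i$ is within $\sqrt{2m/n}$ of its expectation given $\hat g_i$.
- Inequality (4) holds for $\hat f$, with $\mathcal G=\{\hat g_i\}$ and $\zeta=4^{-m}$.

Given the past, each property fails with probability at most $4^{-m}$. For the second, this follows from Hoeffding's inequality. At most $m$ stages begin in the epoch, so $\Pr(\mathcal W_m^c)\le3(m+1)4^{-m}$. Since $\mathrm{Reg}_m\le2^m$, we get

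$$\mathbb ER_T\le O(1)+\sum_{3\le m\le\log_2T}\mathbb E\big[\mathrm{Reg}_m\mathbf 1_{\mathcal W_m}\big].\tag{5}$$

A completed call has $n\le2^m$. Hence, on $\mathcal W_m$, its output satisfies

$$\|\hat f-f^*\|_p^2\le2C_0B_i+C_1d_im^\kappa n^{-2/(2+\nu_i)}\quad\text{for all }i\le2^m,\tag{6}$$

where $C_1$ depends only on $\kappa$.

## B Analyzing Mod-Elim

### B.1 Proof of Lemma 1

Fix a context $x$. Let $V_s$ and $W_s$ be the largest and smallest values of $f^*(x,\cdot)$ on $\mathcal A_s(x)$. Let $\varepsilon_s$ be the largest value of $|\hat f_s-f^*|$ on that set.

If the best arm in $\mathcal A_s(x)$ is eliminated, then $2\varepsilon_s>2^{-s}$. The estimated best arm survives and has mean at least $V_s-2\varepsilon_s$. So in every case

$$V_s-V_{s+1}\le4\cdot2^s\varepsilon_s^2.$$

Every surviving arm has mean at least $V_s-2^{-s}-2\varepsilon_s$, and $2\varepsilon_s\le2^{-s}+2^s\varepsilon_s^2$. Summing gives

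$$V_0-W_{s+1}\le2\cdot2^{-s}+4\sum_{s'\le s}2^{s'}\varepsilon_{s'}^2.\tag{7}$$

Put $\lambda=\Lambda_m^{-1/(1+\nu_i)}$ and $\delta=\lambda+\sqrt{B_i}$. The function $y\mapsto y(y\Lambda_m)^{-2/(2+\nu_i)}$ is nondecreasing and equals $\lambda$ at $y=1/\lambda$. Also, $\mathbb E_x\varepsilon_s^2\le K\|\hat f_s-f^*\|_{p_s}^2$. By (6), every completed stage with $2^{-s}\ge\delta$ therefore satisfies

$$2^s\,\mathbb E_x\varepsilon_s^2\le H:=K\big(2C_0\sqrt{B_i}+C_1d_im^\kappa\lambda\big).$$

The one-round regret in stage $s$ is at most $\mathbb E_x[V_0-W_s]$. The sets $\mathcal A_s(x)$ shrink, so $W_s$ is nondecreasing. Apply (7) at the last stage before $s$ whose threshold is at least $\delta$. That threshold is at most $2\max\{2^{-s},\delta\}$, so the one-round regret is at most

$$4\cdot2^{-s}+4\delta+4mH.$$

If no such stage exists, then $s=0$ or $\delta>1$, and this bound is trivial.

Stage $s$ lasts at most $2^{s+2}\Lambda_m$ rounds. Step 1 lasts at most $4\Lambda_m$ rounds, because $\theta_m\ge1/2$. Hence $\mathrm{Reg}_m\le(16m+4)\Lambda_m+2^m(4\delta+4mH)$. ∎

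This proof applies to any rule that chooses $\theta_m\in[1/2,1]$ from the data of Step 1.

### B.2 Proof of Lemma 2

Let $L^*$ be the expected square loss of $f^*$ under $u$, and write $n=n_m$. Because $\hat g_i\in\mathcal F_i$, its expected loss is

$$L^*+\|\hat g_i-f^*\|_u^2\ge L^*+B_i/K.$$

For large $m$ we have $j\le k_m$, and (1) gives $\|\hat g_j-f^*\|_u^2+2\sqrt{2m/n}\le n^{-1/(4+\nu_j)}$. Hence

$$\hat L_i-\hat L_j\ge B_i/K-n^{-1/(4+\nu_j)}\quad\text{for all }i\le k_m.$$

This gives $j\in\mathcal I_m$ and (2).

If $i\preceq l\in A$, then $B_i\ge B_l>0$ and $\nu_i\le\nu_l$. So (2) fails for all such $i$ at once when $m$ is large. ∎

### B.3 Upper Bounds in Theorems 1 and 2

Assume (3). Taking $U=\{j:j\succeq i\}$ gives $\rho_i\ge\rho(U)\ge1-\rho(U)$. Thus $\rho_i\ge1/2$, and the targets are a valid input.

Fix an instance with nonempty realizable set $U$, and fix $\eta>0$. Choose $j,j'\in U$ with $\rho_j\le\rho(U)+\eta$ and $\nu_{j'}\le\nu(U)+\eta$. Choose a finite $A\subseteq\mathcal I\setminus U$ with $\inf_{i\notin{\downarrow}A}\rho_i\ge\rho^-(U)-\eta$. By Lemma 2, for large $m$ and on $\mathcal W_m$,

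$$\rho^-(U)-\eta\le\theta_m\le\rho(U)+\eta.$$

Lemma 1 with $i=j'$, together with (5), bounds the regret exponent by

$$\max\Big\{\rho(U)+\eta,\ 1-\frac{\rho^-(U)-\eta}{1+\nu(U)+\eta}\Big\}\le\rho(U)+2\eta.$$

Since $\eta$ was arbitrary, (3) is sufficient.

Now take $\rho_i=\alpha_i$. The function $\alpha$ is continuous and strictly increasing, and $\alpha(\nu)=1-\alpha(\nu)/(1+\nu)$. So (3) is equivalent to (C), which gives the upper bound in case 2.

For case 1, let $j\in U$. If $\nu_j>\nu(U)$, the exponent just proved is below $\alpha_j$. Otherwise the finite set supplied by (F) is disjoint from $U$. Lemma 2 then gives $\theta_m=\alpha_j$ on $\mathcal W_m$ for large $m$, and Lemma 1 gives $\mathbb ER_T=\tilde O(T^{\alpha_j})$. ∎

## C Lower Bounds on a Fixed Instance

### C.1 The Hard Classes

Fix $\nu\ge0$. For levels $\ell\ge1$, set

$$\pi_\ell=\frac1{\ell(\ell+1)},\qquad g_\ell=2^{-\ell-2},\qquad N_\ell=\big\lceil\exp(\ell^2+2^{\nu\ell}/\ell^4)\big\rceil.$$

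A context consists of a level $\ell$, drawn with probability $\pi_\ell$, and independent uniform signs $\sigma_1,\dots,\sigma_{N_\ell}$. Put $\sigma_0=0$.

Let $\Omega=\prod_\ell\{0,\dots,N_\ell\}$, which is compact and metrizable in the product topology. Each $\omega\in\Omega$ defines a two-armed instance with Bernoulli rewards and means

$$f_\omega(x,1)=\tfrac12,\qquad f_\omega(x,2)=\tfrac12-g_\ell+2g_\ell\,\sigma_{\omega_\ell}.$$

Let $\mathcal G_\infty=\{f_\omega:\omega\in\Omega\}$. Let $\mathcal G_k$ be the finite subclass with $\omega_\ell=0$ for all $\ell>k$. Then $k\le\ln|\mathcal G_k|=O(k^3+2^{\nu k})$.

By (4), least squares on $\mathcal G_k$ satisfies (1) with exponent $0$ and $d_k\asymp\ln|\mathcal G_k|$. Every member of $\mathcal G_\infty$ is within $2^{-k}$ of $\mathcal G_k$ in sup norm. So least squares on $\mathcal G_k$ with $2^k\asymp n^{1/(2+\nu)}$ is an oracle for $\mathcal G_\infty$ with exponent $\nu$, $C_0=4$ and $\kappa=3$.

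### C.2 Hiding One Level

**Lemma 3.** Let $\theta,c>0$ satisfy $\theta<c(1+\nu)$ and $\theta+c<1$. There is $T_0=T_0(\nu,\theta,c)$ such that the following holds for $T\ge T_0$ and $\ell=\lceil c\log_2T\rceil$. For every algorithm and every $\omega$ with $\omega_\ell=0$, some $\omega'$ that differs from $\omega$ only in coordinate $\ell$ satisfies

$$\Pr\nolimits_{\omega'}\big(R_T\ge T^{1-c}/\ln^3T\big)\ge\Pr\nolimits_\omega(R_T\le T^\theta)-\tfrac18.$$

*Proof.* Write $g=g_\ell\in[T^{-c}/8,\,T^{-c}/4]$, $N=N_\ell$, $\mu=\frac12-g$ and $n=\lfloor T^\theta/g\rfloor$. Call a round a *probe* if its level is $\ell$ and arm 2 is played. Let $E$ be the event that there are at most $n$ probes by round $T$. Under $\omega$ each probe costs $g$, so $R_T\le T^\theta$ implies $E$.

Let $I_t$ indicate that round $t$ is one of the first $n$ probes. With $r_t$ the observed reward, define

$$Y_t=\frac{2g(r_t-\mu)}{\mu(1-\mu)},\qquad L_{k,t}=\prod_{t'\le t:\ I_{t'}=1}(1+\sigma_{k,t'}Y_{t'}),\qquad M_t=\frac1N\sum_{k=1}^NL_{k,t}.$$

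Let $\omega[k]$ be $\omega$ with coordinate $\ell$ set to $k$. On $E$, the variable $L_{k,T}$ is the likelihood ratio of $\omega[k]$ to $\omega$.

Work under $\omega$. On a probe, $Y_t$ has conditional mean zero and variance $v=4g^2/(\mu(1-\mu))\le18g^2<1$. So $M_t$ and $L_{k,t}^2(1+v)^{-\sum_{t'\le t}I_{t'}}$ are martingales. In particular, $\mathbb EL_{k,t}^2\le e^{nv}$. It follows that

$$\mathbb E(M_t-M_{t-1})^2=v\,\mathbb E\Big[I_t\Big(\frac1N\sum_kL_{k,t-1}\sigma_{k,t}\Big)^2\Big]\le\frac v{N^2}\sum_k\mathbb EL_{k,t-1}^2\le\frac{e^{nv}}N.$$

For the first inequality, bound $I_t$ by the indicator that the level is $\ell$. This removes the algorithm's choice, and the signs are independent of each other and of the past.

Since $\theta-c<c\nu$, we have $nv\le5T^{\theta-c}\le2^{\nu\ell}/\ell^4$ for large $T$. Therefore $\mathbb E(M_T-1)^2\le Te^{-\ell^2}=o(1)$, and

$$\frac1N\sum_k\Pr\nolimits_{\omega[k]}(E)=\mathbb E[M_T\mathbf 1_E]\ge\Pr\nolimits_\omega(E)-o(1).$$

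Choose $k$ attaining at least this average, and let $\omega'=\omega[k]$.

With probability $1-o(1)$, at least $\pi_\ell T/4$ rounds have level $\ell$ and $\sigma_k=1$. Under $\omega'$, arm 1 costs $g$ in each of them. For large $T$ we have $n\le8T^{\theta+c}\le\pi_\ell T/8$. So if $E$ also occurs,

$$R_T\ge g\pi_\ell T/8\ge T^{1-c}/\ln^3T.$$

All these estimates depend only on $\nu$, $\theta$ and $c$. ∎

### C.3 From Many Instances to One

**Lemma 4.** Fix an algorithm and a positive function $\psi$. Suppose that every finitely supported $\omega$ admits a number $\theta\in(0,\alpha(\nu))$, possibly depending on $\omega$, such that

$$\Pr\nolimits_\omega(R_T\le T^\theta)\ge\tfrac34\ \text{ for all large }T,\qquad\limsup_{T\to\infty}\frac{\ln\psi(T)}{\ln T}<1-\frac\theta{1+\nu}.$$

Then every $\omega$ in a dense $G_\delta$ subset of $\Omega$ has $\Pr_\omega(R_T>\psi(T))>1/2$ for infinitely many $T$.

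*Proof.* Let $O_t$ be the set of $\omega$ with $\Pr_\omega(R_T>\psi(T))>1/2$ for some $T\ge t$.

Two instances that agree on the first $k$ levels can be coupled to have the same run and the same regret unless a higher level appears. That happens by round $T$ with probability at most $T/(k+1)$. So the probability defining $O_t$ is continuous in $\omega$, and $O_t$ is open.

Every nonempty open set contains a finitely supported $\omega$. Take its $\theta$. Since $\theta<\alpha(\nu)$, we have $\theta+\theta/(1+\nu)<1$. We can therefore choose $c>\theta/(1+\nu)$ such that $\theta+c<1$ and $\psi(T)<T^{1-c}/\ln^3T$ for large $T$. For large $T$, the point $\omega'$ of Lemma 3 lies in $O_t$. It also lies in the given open set, because $\ell\to\infty$ with $T$.

Thus each $O_t$ is open and dense. By Baire's theorem, $\bigcap_tO_t$ is dense. ∎

The next lemma gives up genericity in exchange for prescribed horizons.

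**Lemma 5.** Let $\theta,c$ be as in Lemma 3, and let $Q\ge3/c$ be an integer. Put $T_k=2^{Q^k}$ and $\ell_k=\lceil c\log_2T_k\rceil$. For every algorithm there is $\omega\in\Omega$ whose truncations $\omega^k$ to the first $\ell_k$ levels have the following properties for all large $k$. First,

$$\|f_\omega-f_{\omega^k}\|_\infty\le T_k^{-3},\qquad|\mathbb E_\omega R_{T_k}-\mathbb E_{\omega^k}R_{T_k}|\le1.$$

Second, at least one of the following holds:

- **(a)** $\omega^k=\omega^{k-1}$ and $\Pr_{\omega^k}(R_{T_k}>T_k^\theta)\ge1/2$.
- **(b)** $\mathbb E_{\omega^k}R_{T_k}\ge\frac38T_k^{1-c}/\ln^3T_k$.

*Proof.* Start from the zero sequence and proceed through the $k$ with $T_k\ge T_0$. If $\Pr_{\omega^{k-1}}(R_{T_k}>T_k^\theta)\ge1/2$, set $\omega^k=\omega^{k-1}$, which gives (a). Otherwise Lemma 3 supplies $\omega^k$ satisfying (b), by changing coordinate $\ell_k$. Let $\omega$ be the limit.

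Later changes occur at levels $\ell_{k+1}$ and above. They move the means by at most $2g_{\ell_{k+1}}\le T_{k+1}^{-c}\le T_k^{-3}$. The laws of the first $T_k$ rounds then differ by at most $T_k^{-2}$ in total variation. On a common run, the two regrets differ by at most $2T_k^{-2}$. Since $R_{T_k}\le T_k$, the expectations differ by at most 1. ∎

### C.4 Lower Bounds in Theorems 1 and 2

Given a nonempty upper set $U$, build the classes of Appendix C.1 with $\nu=\nu(U)$. List $\mathcal I\setminus U$ as $l_1,l_2,\dots$, and let $A_k$ contain the first $k$ entries, or all of them if there are fewer. Define

$$\mathcal F_i=\mathcal G_\infty\ \text{ for }i\in U,\qquad\mathcal F_i=\mathcal G_{\min\{k:\ i\preceq l_k\}}\ \text{ for }i\notin U.$$

These classes respect $\preceq$ and satisfy Assumption 1. Moreover,

$$\mathcal G_k\subseteq\mathcal F_i\quad\text{for all }i\notin{\downarrow}A_k.\tag{8}$$

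**Theorem 1.** Suppose (3) fails for $U$. Since $\rho^-(U)\le\rho(U)$, this forces $\rho^-(U)<\alpha(\nu)$. Choose $\theta\in(\rho^-(U),\alpha(\nu))$ and $b$ with $\rho(U)<b<1-\theta/(1+\nu)$.

Suppose an algorithm has $\Pr(R_T\le T^{\rho_i+\eta})\ge3/4$ for every instance, every realizable $i$, every $\eta>0$ and all large $T$. By Markov's inequality, the guarantee in expectation implies this one.

For each $k$, some $i\notin{\downarrow}A_k$ has $\rho_i<\theta$. By (8), the hypothesis of Lemma 4 holds with $\psi(T)=T^b$. So some instance in $\mathcal G_\infty$ has $\Pr(R_T>T^b)>1/2$ infinitely often. This contradicts the guarantee for any $j\in U$ with $\rho_j<b$. ∎

**Theorem 2, case 2.** Let (F) fail at $j$, and take $U=\{i:\nu_i\ge\nu_j\}$. For each $k$ there is an $i$ outside both $U$ and ${\downarrow}A_k$. By (8), every finitely supported instance lies in a class with $\alpha_i<\alpha_j$.

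Suppose an algorithm has $\mathbb ER_T=O(s(T)T^{\alpha_i})$ on every realizable class. Then Lemma 4 applies with $\theta\in(\alpha_i,\alpha_j)$ and $\psi(T)=s(T)T^{\alpha_j}\ln T$, because $1-\theta/(1+\nu_j)>\alpha_j$. Its conclusion contradicts the guarantee for class $j$. ∎

**Theorem 2, case 3.** If (C) fails, then (3) fails for $\rho_i=\alpha_i$ at some $U$. It still fails for $\rho_i=\min\{1,\alpha_i+\delta\}$ when $\delta$ is small. Now apply Theorem 1. ∎

## D Additional Details

### D.1 Proofs of the Corollaries

**Corollary 1.** A finite hierarchy is in case 1 of Theorem 2. For the full hierarchy, take $\rho_d=1/2$ and $\rho_\infty=5/6$. For $U=\{\infty\}$, condition (3) reads $\frac56\ge1-\frac{1/2}3$. For every other upper set it reads $\frac12\ge\frac12$. Theorem 1 gives the upper bound.

For the lower bound, use Appendix C.1 with $\nu=2$. Let $\phi_1(x,a)=-g_\ell\mathbf 1\{a=2\}$, where $\ell$ is the level of $x$. Then list, level by level, the features $\sigma_k\mathbf 1\{\text{level}=\ell,\ a=2\}$.

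A feature at level $\ell$ has index at most $|\mathcal G_\ell|$, and $\ln|\mathcal G_\ell|=O(\ell^3+4^\ell/\ell^4)$. Each $f_\omega$ uses $\phi_1$ and at most one feature per level. Its weighted norm is therefore at most

$$r:=1+\sum_\ell2g_\ell\cdot O\big(\ell^{3/2}+2^\ell/\ell^2\big)<\infty.$$

So $\mathcal G_\infty\subseteq\mathcal F_\infty$, and each $\mathcal G_k$ lies in some $\mathcal F_d$. Apply Lemma 4 with $\psi(T)=T^b$ for any $b<5/6$, and with $\theta$ slightly above $1/2$. ∎

**Corollary 2.** If only the radius varies, all exponents are equal, and (C) and (F) hold with $A=\emptyset$. If only the exponent varies, singletons $A=\{l\}$ with $l\uparrow\nu(U)$ give (C). Condition (F) fails because there is no largest rational below a positive $\nu_j$.

If both vary, ${\downarrow}A$ omits all large radii for every finite $A$. So $\rho^-(U)=\theta$ for every $U$. Taking $U=\{i:\nu_i\ge\nu\}$ in (3) gives the stated inequality. Conversely, taking its infimum over the members of any upper set gives (3).

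Finally, $\rho_\nu=\alpha(\nu)$ forces $\theta=\alpha(\nu)$, which determines $\nu$. ∎

### D.2 Proof of Theorem 3

Each set $\{f\in Z:\nu(f)<c\}$ is a countable union of closed sets, that is, an $F_\sigma$ set. We first show, following Baire's classical argument, that $\{\nu>c\}$ is also $F_\sigma$ when there is no interleaved set.

Fix $i$ and $c<c'$. Call a relatively open set $O\subseteq\bar{\mathcal F}_i$ *good* if some $F_\sigma$ set $S$ satisfies $O\cap\{\nu\ge c'\}\subseteq S\subseteq\{\nu>c\}$. By separability, the union of all good sets is a countable union of good sets. It is therefore good, with some witness $S_*$. Let $P$ be its complement in $\bar{\mathcal F}_i$.

Suppose $P$ is nonempty. Since it is not interleaved, some open $O$ meets $P$ in a nonempty set that misses either $\{\nu\le c\}$ or $\{\nu\ge c'\}$. Then $O$ is good, with witness $S_*\cup(O\cap P)$ or $S_*$ respectively. This contradicts the definition of $P$. So $\bar{\mathcal F}_i$ is good. The union of the witnesses over all $i$ and all rational $c'>c$ is exactly $\{\nu>c\}$.

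We can thus list pairs $(P_k,J_k)$, each a closed set and an open half-line with rational endpoint, with two properties:

- If $f\in P_k$, then $\nu(f)\in J_k$.
- If $f\in Z$ and $\nu(f)$ lies in such a half-line $J$, then $f\in P_k$ for some $k$ with $J_k=J$.

Modify the choice of $\theta_m$ in Mod-Elim as follows. Let $\hat f$ be the output of Step 1, and start with $J=[0,\infty)$. For $k=1,\dots,m$, replace $J$ by $J\cap J_k$ if this set is nonempty and $\hat f$ is within $1/m$ of $P_k$. Set $\theta_m=\alpha(\hat\nu)$ for any $\hat\nu\in J$.

By (6), $\|\hat f-f^*\|_u\le1/m$ on $\mathcal W_m$ for large $m$. Fix $k_0$. For large $m$, the indices $k\le k_0$ that pass the distance check are exactly those with $f^*\in P_k$. Their half-lines all contain $\nu(f^*)$, so all of them are applied.

By the second property, $\theta_m\to\alpha(\nu(f^*))$ uniformly on the events $\mathcal W_m$. Now apply Lemma 1 to realizable classes with $\nu_i$ close to $\nu(f^*)$, and use (5). This proves part 1.

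For part 2, each set $\{\nu>c\}$ is Borel, so it contains an $F_\sigma$ set of the same prior mass. Use these sets for rational $c$. The first property still holds, and the second holds for almost every $f$. The rest of the proof is unchanged. ∎

### D.3 Proof of Theorem 4

**Part 1.** Let $k_m\to\infty$ so slowly that $k_m\le h(2^m)$ and, for large $m$, $d_i\le m$ for all $i\le k_m$. Call epoch $m$ *exposed* if some $i\le k_m$ satisfies

$$2^{-m}<B_i\le2K\,2^{-m/(8+2\nu_j)}.\tag{9}$$

Consider a large epoch that is not exposed, and work on $\mathcal W_m$. Let $i$ attain $\theta_m$. Since $j\in\mathcal I_m$, we have $\nu_i\le\nu_j$. Then (2) gives the upper bound in (9), so $B_i\le2^{-m}$. Lemma 1 for this $i$ gives $\mathrm{Reg}_m\le3Cm^{\kappa+2}2^{m\alpha_j}$.

Now let $T$ lie outside the windows, and let epoch $m$ be exposed with $2^m\le T$. Its witness has $i\le h(T)$ and $1/B_i<T$. Therefore $T>(2K/B_i)^{16+4\nu_j}\ge4^m$. The exposed epochs thus contribute at most $2\sqrt T$ to (5).

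**Part 2.** Use the classes of Appendix C.1. Choose $\theta>1/2$ and $c<1/(2+2\nu)+\eta$ satisfying the conditions of Lemma 3. This is possible because $\nu>0$. Apply Lemma 5 with $Q$ also larger than $qc\nu/(\theta-\frac12)$.

The instance $\omega^{k-1}$ lies in $\mathcal G_{\ell_{k-1}}$, and $d_{\ell_{k-1}}=O(T_k^{c\nu/Q})$. Its expected regret at $T_k$ is therefore $o(T_k^\theta)$. So (a) fails for large $k$, and (b) gives the claim. ∎

### D.4 Proof of Theorem 5

**Part 1.** The bound of Lemma 1 also holds for $i>2^m$, since then $d_i>\Lambda_m$ and $\mathrm{Reg}_m\le2^m$. By (5), uniformly in $i$,

$$\mathbb ER_T=\tilde O\big(T^\theta+\min\{T,\ d_iT^{1-\theta}\}+T\sqrt{B_i}\big).$$

The minimum is at most the geometric mean of its two terms, which is $T^{(1-\theta)/2}\sqrt{d_iT}$. Optimizing over $i$ proves the first claim. Fixing a realizable $i$ proves the second, since $1-\theta\le\theta$.

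**Part 2.** Put $c=\eta/2$ and $\nu=\theta/c$. Take $\mathcal F_i=\mathcal G_i$ and apply Lemma 5 with $Q=\lceil3/c\rceil$. The resulting instance has $B_i\to0$. Write $T=T_k$, and note that $d_{\ell_k}=O(T^\theta)$.

In case (a), the class $\mathcal G_{\ell_{k-1}}$ approximates $f_\omega$ to within $T^{-3}$. Hence $\Phi_T=O(T^{1/2+1/(2Q)})$, while $\mathbb E_\omega R_T\ge T^\theta/2-1$. Since $1/(2Q)<\eta$, this gives the first alternative.

In case (b), the class $\mathcal G_{\ell_k}$ gives $\Phi_T=O(T^{(1+\theta)/2})$, while $\mathbb E_\omega R_T\ge T^{1-\eta}$ for large $k$. This is the second alternative.

If (b) holds only finitely often, then (a) holds for all large $k$. In that case $\omega$ is finitely supported, hence realizable, and $\Pr_\omega(R_{T_k}>T_k^\theta)\ge1/2$ for all large $k$. This proves the last assertion. ∎
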